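# Stable Splits Can Be Recovered from Complete Quartet Data

Claude

*Autonomous unpublished manuscript*

A split is stable if, against every split incompatible with it, it holds the majority of the evidence on the quartets in dispute. Bryant and Berry placed stable splits at the end of a series of refinements of the Buneman tree and showed that they are NP-hard to construct. We show that the series can nevertheless be continued. Suppose that every four objects carry a comparable amount of evidence, as they do for a complete quartet set or for quartet probabilities. We give a continuous, deterministic, polynomial time method whose tree contains every stable split. This takes quartet cleaning from a quadratic number of errors per edge to the majority threshold, where compatibility itself fails. We also show that completeness cannot be dropped. For arbitrary quartet weights, no polynomial time method returns a tree, or even a list, containing all stable splits unless P = NP. The same holds for unweighted quartet sets with missing entries unless NP = RP.

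*Key Words:* splits; quartets; stable splits; quartet cleaning; tree construction; compatibility; algorithms; NP-hardness.

## 1. INTRODUCTION

An edge of an unrooted tree divides the set $X$ of leaves into two blocks, giving a **split** $A|B$. A **quartet** $ab|cd$ does the same for four leaves. We will be concerned with recovering splits from quartet data that contain errors. The question is how much disagreement a split can suffer and still be found efficiently.

The input is a **separation weighting**, a real function $\omega$ on quartets with $\omega(ab|cd)+\omega(ac|bd)\le 0$ for all $a,b,c,d$. Buneman's construction [7] accepts $A|B$ when every quartet $aa'|bb'$ with $a,a'\in A$ and $b,b'\in B$ has positive weight. Moulton and Steel [15] relaxed this condition. Bryant and Berry [6], who were looking for methods that combine continuity and polynomial running time with well resolved output, relaxed it twice more:

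$$\text{Buneman splits}\subseteq\text{refined Buneman splits}\subseteq\text{clean splits}\subseteq\text{stable splits}.$$

The **stable splits** are those with positive **stability index**

$$\mu^s_\omega(A|B)=\min\{\bar\omega(UV|YZ): A=U\uplus V,\ B=Y\uplus Z\}. \tag{1}$$

Here $U,V,Y,Z$ are non-empty, and $\bar\omega(UV|YZ)$ is the average weight over the **box** $\{uv|yz: u\in U, v\in V, y\in Y, z\in Z\}$. The boxes of $A|B$ are exactly the sets of quartets on which it conflicts with some incompatible split.

The first three constructions take polynomial time, and the fourth is NP-hard [6, Theorem 3.7]. Stable clusters, the rooted counterpart, are also NP-hard to construct, but for a similarity function they all occur in the average linkage tree [6, Theorem 2.4]. They have recently reappeared in the axiomatic theory of hierarchical clustering [12]. No corresponding method was found for splits.

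Consider the classical input, a complete quartet set $Q$ with one quartet on every four objects. The clean splits are then the splits found by quartet cleaning [4], those with fewer than $(|A|-1)(|B|-1)/2$ of their quartets outside $Q$. Hypercleaning [3] multiplies this bound by $m$ at a cost exponential in $m$. To our knowledge these are still the strongest guarantees for an individual split under arbitrary errors. The approximation scheme of [9] does not guarantee any particular split, and exact optimisation takes time $2^{O(k^{1/4})}+|X|^{O(1)}$ for $k$ errors in total [13]. Algorithms that tolerate a constant error rate, such as [2, 5], assume that the errors are random.

A stable split can have on the order of $|A|^2|B|^2$ errors. For example, it is enough that every pair $a\in A$, $b\in B$ lies in fewer than $(|A|-1)(|B|-1)/8$ of them. Indeed, a box with $|U|\le|V|$ and $|Y|\le|Z|$ has at least $|U||Y||A||B|/4$ quartets, so fewer than half are wrong. Nothing is assumed about quartets with three or four objects on one side.

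In this paper we prove that all stable splits can be recovered from complete data by a continuous polynomial time method (Theorem 2.2). The tree may contain other splits as well, and this is how the hardness result of [6] is avoided. We then prove that the same task is intractable when data may be missing (Theorem 3.1). The results are summarised in Table I.

**TABLE I.** Finding a Tree That Contains All Splits of a Given Kind

| Splits | Input | Complexity |
|---|---|---|
| Clean | Any separation weighting | Polynomial [6] |
| Stable | Complete quartet set, or quartet probabilities | Polynomial (Theorem 2.2) |
| Stable | Quartet set with missing entries | Not polynomial unless NP = RP (Theorem 3.1) |
| Stable | Any separation weighting | Not polynomial unless P = NP (Theorem 3.1) |

Several general techniques are borrowed. We use a relaxation in the style of Sherali and Adams [18] and, as in [14], turn a fractional solution into cuts against which stability can be applied. The resulting inequalities resemble a Minty variational inequality, for which [1] makes a similar distinction between searching and verifying. We handle them by online gradient ascent [17]. The use of low rank approximation follows Frieze and Kannan [8], and the passage from an approximate solution to exact decisions is familiar from dense optimisation [10].

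## 2. STABLE SPLITS OF COMPLETE WEIGHTINGS

### 2.1. *Definitions*

Put $n=|X|\ge4$. Quartets have four distinct elements, and functions of quartets are taken to be zero when an element is repeated. We consider only splits with at least two elements on each side, since the others belong to every tree. Two splits are **compatible** if a block of one is disjoint from a block of the other. Pairwise compatible splits are the splits of a tree [7].

The **support** of a quartet is

$$\kappa(ab|cd)=-\tfrac12\big(\omega(ac|bd)+\omega(ad|bc)\big)\ge0. \tag{2}$$

Conversely, any non-negative $\kappa$ determines the separation weighting

$$\omega(ab|cd)=\kappa(ab|cd)-\kappa(ac|bd)-\kappa(ad|bc).$$

The **mass** of a four element set is the sum of the supports of its three quartets. Thus a split is stable exactly when, in each of its boxes, it receives more than half of the mass.

Let $0<\eta\le1$ be rational. We say that $\omega$ is **$\eta$-complete** if every mass lies in $[\eta,1]$. In this case $|\omega|\le1$. Complete quartet sets are 1-complete. So are posterior probabilities, bootstrap proportions, and quartet frequencies in a collection of binary trees on $X$. The $\pm1$ weighting of [6, Section 3.5] is $\frac13$-complete after division by three.

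Recognising a stable split remains hard for 1-complete weightings. The reduction in [6] only prescribes the values $\omega(uv|xy)$ for a fixed pair $x,y$, and any value in $[-1,1]$ is attainable with mass one.

Throughout Section 2, $\eta$ is fixed, $\omega$ is $\eta$-complete, and constants may depend on $\eta$. We will use

$$\gamma=\frac{\eta^2}{10^4},\qquad \epsilon=\frac{\gamma}{16},\qquad \xi=\frac{\eta^2}{5000},\qquad \zeta=\frac{\eta\,\xi^5\epsilon^3}{21}.$$

A split is **near-stable** if its stability index is at least $-1/n$. In Sections 2.3–2.5 we fix a near-stable split $A|B$ with $a=|A|\le|B|$. The algorithms are given $a$ but not $A$. Taking $Z=\{z\}$ in (1) gives

$$\sum_{u\in U}\sum_{v\in V}\sum_{y\in B}\omega(uv|yz)\ge-|U||V|\qquad\text{whenever } A=U\uplus V,\ z\in B. \tag{3}$$

We will maintain a subset $C$ of $A$ and show that $|A-C|$ can be halved by choosing among a constant number of alternatives. The main consequence of completeness that we need is the following.

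LEMMA 2.1. *Let $u\in X$, let $r:X\to[0,\rho]$, and put $s=\sum_v r_v$. Then*

$$\sum_{v,z,y}r_vr_zr_y\,\kappa(vz|uy)\ge\frac\eta3\,s^2(s-6\rho).$$

*Proof.* As $v,z,y$ are permuted, $vz|uy$ runs equally often through the three quartets on $\{u,v,z,y\}$. The sum is therefore at least $\eta/3$ times the sum of $r_vr_zr_y$ over triples with $u,v,z,y$ distinct. Each of the six possible coincidences removes at most $\rho s^2$ from the total $s^3$. ∎

### 2.2. *Two Algorithmic Tools*

Both lemmas in this section are standard. We state them in the form required.

LEMMA 2.2. *Let $P\subseteq[0,1]^m$ be a non-empty polytope given by rational inequalities. Suppose that a polynomial time rule assigns to each rational $p\in P$ a linear form $f_p$ with coefficients in $[-\Lambda,\Lambda]$. Given $0<\delta\le1$, we can compute $p^1,\dots,p^t\in P$ such that*

$$\frac1t\sum_{i=1}^t f_{p^i}(p^*)\le\frac1t\sum_{i=1}^t f_{p^i}(p^i)+\delta\qquad\text{for all }p^*\in P,$$

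*in time polynomial in the input size, $\Lambda$, and $1/\delta$.*

*Proof.* Let $f_i$ be $f_{p^i}$ with its coefficients rounded to multiples of $\delta/(2m)$. Rounding changes $f_{p^i}(p^*)-f_{p^i}(p^i)$ by at most $\delta/2$. Let $p^i$ maximise $\sum_{j<i}f_j(p)-\|p\|^2/(2\tau)$ over $P$. This is a convex quadratic program with data of polynomial size, so it can be solved exactly in polynomial time [11]. The regret bound for this rule [17, Section 2] is

$$\sum_i\big(f_i(p^*)-f_i(p^i)\big)\le\frac{\|p^*\|^2}{2\tau}+\tau\sum_i\|f_i\|^2.$$

Take $\tau=t^{-1/2}$, with $t$ a sufficiently large square of polynomial magnitude. ∎

LEMMA 2.3. *Fix $\delta>0$. Given vectors $\alpha_j\in\mathbb Q^I$ with $\sum_j\|\alpha_j\|_\infty\le\Lambda$, we can compute in polynomial time a constant number of vectors with the following property. Every sum $\sum_jx_j\alpha_j$ with $0\le x_j\le1$ is within root mean square distance $\delta\Lambda$ of one of them.*

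*Proof.* We may assume that $\Lambda=1$ and that each $t_j=\|\alpha_j\|_\infty$ is positive. The matrix $G$ with columns $\alpha_j/\sqrt{t_j|I|}$ has Frobenius norm at most one. We have $\sum_jx_j\alpha_j/\sqrt{|I|}=Gx'$, where $x'_j=x_j\sqrt{t_j}$ and $\|x'\|\le1$.

Truncate the singular value decomposition of $G$ at rank $r=\lceil9/\delta^2\rceil$. This moves $Gx'$ by at most $\delta/3$, into the unit ball of a subspace of dimension at most $r$. Take a $\delta/3$-net of this ball and multiply it by $\sqrt{|I|}$. The remaining $\delta/3$ absorbs numerical error. ∎

### 2.3. *Linear Inequalities for Near-Stable Splits*

Let $C\subsetneq A$ and put $\Delta=a-|C|$. We describe a fractional version of $A$ by numbers $p_J$, for $J\subseteq X$ with $|J|\le3$. These are written $p_u,p_{uv},p_{uvz}$, with repeated subscripts allowed, so that $p_{uu}=p_u$. Let $P(C)$ be the polytope defined by $p_\emptyset=1$, by $0\le p_J\le p_{J'}$ for $J'\subseteq J$, and by

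$$p_{J\cup\{c\}}=p_J\quad(c\in C),\qquad \sum_{z\notin C}p_{J\cup\{z\}}=\Delta\,p_J\qquad\text{for all }|J|\le2.$$

These conditions imply $\sum_{z\in X}p_{J\cup\{z\}}=a\,p_J$. The polytope contains the point $p^A$, where $p^A_J=1$ if $J\subseteq A$ and $p^A_J=0$ otherwise.

We use $X-C$ as a substitute for the unknown set $B$. For a rooted triple $uv|z$, that is, an unordered pair $\{u,v\}$ and a third element $z$, put

$$w(uv|z)=\sum_{y\notin C}\omega(uv|yz),\qquad k(uv|z)=\sum_{y\notin C}\kappa(uv|yz).$$

For $p\in P(C)$ and $0\le\theta\le1$, define a linear form in $p'$ by

$$T_{p,\theta}(p')=\sum_{uv|z}(p'_{uv}-p'_{uvz})\Big(|p_{uz}-p_{vz}|+\theta(p_{uz}+p_{vz})\Big)\big(w(uv|z)+2\Delta\big).$$

We evaluate this form at $p$ itself one three element set at a time. Number the three pairs in such a set so that their $p$-values are $P_1\ge P_2\ge P_3$, and let $q\le P_3$ be the $p$-value of the whole set. Let $w_i$ and $k_i$ be the values of $w$ and $k$ on the rooted triple that groups pair $i$.

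LEMMA 2.4. (i) $T_{p,\theta}(p^A)\ge0$.

(ii) *$T_{p,\theta}(p)=\sum(2\Delta I-2G)$, where the sum is over three element sets and*

$$\begin{aligned}G&=(P_1-q)(P_2-P_3)k_3+(P_3-q)(P_1-P_2)k_1\\&\qquad+\theta\Big(P_1P_2k_3+P_1P_3k_2+P_2P_3k_1-q\sum_iP_ik_i\Big),\\ I&\le2(P_2-q)(P_1-P_3)+2\theta(P_1P_2+P_1P_3+P_2P_3).\end{aligned}$$

*Proof.* (i) At $p^A$ only the terms with $u,v\in A$ and $z\in B$ survive. Fix $z\in B$. Since $X-C$ consists of $B$ and $\Delta$ further elements, (3) shows that $w(uv|z)+2\Delta$ has non-negative sum across every cut of $A$. As a function of $\{u,v\}$, the middle factor in $T_{p,\theta}$ is a non-negative combination of indicator functions of cuts. For its first term use the level sets of $u\mapsto p_{uz}$, and for its second use singletons.

(ii) By (2), $w_i+w_j=-2k_l$ whenever $\{i,j,l\}=\{1,2,3\}$. The terms not involving $\theta$ give $w_1,w_2,w_3$ the coefficients

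$$c_1=(P_1-q)(P_2-P_3),\quad c_2=(P_2-q)(P_1-P_3),\quad c_3=(P_3-q)(P_1-P_2).$$

These satisfy $c_2=c_1+c_3$, so $\sum_ic_iw_i=-2c_1k_3-2c_3k_1$. The terms involving $\theta$ give $\theta$ times

$$\sum_i(P_i-q)(P_j+P_l)w_i=-2(P_1P_2k_3+P_1P_3k_2+P_2P_3k_1)+2q\sum_iP_ik_i.$$

Finally, $I$ is the sum of the coefficients of $w_1,w_2,w_3$. ∎

### 2.4. *Locating the Smaller Side*

We now show that $T_{p,\theta}(p)$ is negative when $p$ is thinly spread, so that $T_{p,\theta}$ separates $p$ from $p^A$. The first application finds a set of size $O(a)$ that contains a constant fraction of $A$.

LEMMA 2.5. *In polynomial time we can compute a collection of sets, one of which, $N$, satisfies $|N|\le a/\xi$ and $|N\cap A|\ge\xi a$.*

*Proof.* If $a>\xi n$, take $N=X$. Otherwise let $C=\emptyset$, so that $\Delta=a$, and put $H=a/\xi$ and $\theta=H/n\le1$. For $p\in P(\emptyset)$ define

$$N_u=\{v:p_{uv}>\xi p_u\},\qquad \Phi=\sum_up_u^2,\qquad \Psi=\sum_up_u\sum_{v\in N_u}p_{uv}.$$

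Then $|N_u|\le a/\xi$ and $\Phi\ge a^2/n$. We claim that

$$\Psi\le2\xi a\Phi\quad\text{implies}\quad T_{p,\theta}(p)\le-a^3\Phi. \tag{4}$$

For each three element set, $\eta n/4\le\eta(n-3)\le k_1+k_2+k_3\le n$. The second term of $G$ is non-negative, so it is at least $\theta P_3(P_1-P_2)k_1-\theta qP_1k_1$. Hence

$$\begin{aligned}G&\ge(P_1-P_3)(P_2-P_3)k_3+\theta P_1P_3(k_1+k_2+k_3)-2HqP_1\\&\ge(P_1-P_3)(P_2-P_3)k_3+\tfrac\eta4HP_1P_3-2HqP_1.\end{aligned}$$

Put $k_i'=\min\{k_i,H\}$ and $W=P_1P_2k'_3+P_1P_3k'_2+P_2P_3k'_1$. Since $P_1P_2\le(P_1-P_3)(P_2-P_3)+2P_1P_3$, we have

$$W\le(P_1-P_3)(P_2-P_3)k_3+4HP_1P_3,\qquad\text{so}\qquad G\ge\tfrac\eta{16}W-2HqP_1.$$

Assume $\Psi\le2\xi a\Phi$ and sum over three element sets. The two error terms satisfy

$$\sum I\le2\sum_u\Big(\sum_vp_{uv}\Big)^2=2a^2\Phi,$$

$$\sum qP_1\le\frac a2\sum_{u,v}p_{uv}^2\le\frac a2(\xi a\Phi+\Psi)\le\frac32\xi a^2\Phi.$$

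The main term is

$$\sum W=\frac12\sum_u\sum_{v,z}p_{uv}p_{uz}\min\{k(vz|u),H\}.$$

Fix $u$ with $p_u>0$. Let $r_v=p_{uv}$ for $v\notin N_u$ and $r_v=0$ otherwise. Put $\rho=\xi p_u$ and $s_u=\sum_vr_v\le ap_u$. Then

$$\min\{k(vz|u),H\}\ge\frac1\rho\sum_yr_y\,\kappa(vz|uy).$$

Applying Lemma 2.1 and summing over these $u$ gives

$$\sum W\ge\frac\eta{6\xi}\sum_u\frac{s_u^3}{p_u}-a^2\Phi.$$

Now $\sum_up_us_u=a\Phi-\Psi\ge a\Phi/2$. Jensen's inequality with weights $p_u^2/\Phi$ gives $\sum_us_u^3/p_u\ge a^3\Phi/8$. Combining the estimates,

$$T_{p,\theta}(p)\le a^3\Phi\Big(11-\frac{\eta^2}{384\,\xi}\Big)\le-a^3\Phi.$$

This proves (4).

Let $f_p=T_{p,\theta}$ when $\Psi\le2\xi a\Phi$. Otherwise let

$$f_p(p')=\sum_up_u\Big(\xi a\,p'_u-\sum_{v\in N_u}p'_{uv}\Big),$$

so that $f_p(p)=\xi a\Phi-\Psi<-\xi a\Phi$. In both cases $f_p(p)\le-\xi/n$.

Apply Lemma 2.2 with $\delta=\xi/(2n)$, and output the sets $N_u$ of all the points computed. One of these points $p$ has $f_p(p^A)<0$. By Lemma 2.4(i), its form is of the second kind, so $\sum_{u\in A}p_u(\xi a-|N_u\cap A|)<0$. Hence $|N_u\cap A|>\xi a$ for some $u$. ∎

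Lemma 2.5 produces polynomially many alternatives, but it is used only once. With $N$ in hand, we can locate nearly all of $A-C$ without any branching.

LEMMA 2.6. *Given $N$ as in Lemma 2.5 and $C\subsetneq A$, we can compute in polynomial time a set $M\subseteq X-C$ with $|M|\le2\Delta/\zeta$ and $|A-C-M|\le\gamma\Delta/4$.*

*Proof.* Add to $P(C)$ the inequalities $\sum_{u\in N}p_{uv}\ge\xi a\,p_v$ for $v\in X$. They hold at $p^A$. For $p$ in the resulting polytope, let $O=O_p=\{v\notin C:p_v\le\zeta\}$. We claim that

$$\sum_{v\in O}p_v\ge\epsilon\Delta\quad\text{implies}\quad T_{p,0}(p)\le-a\Delta^3. \tag{5}$$

First we bound $\sum I$. A three element set with at least two elements in $C$ has $P_2=q$, and contributes nothing. For any other set, $I\le2P_1P_2$, and we can write $P_1P_2=p_{uv}p_{uz}$ with $v,z\notin C$. This is because $p_{vz}$ is the smallest of the three values when $u\in C$. Thus

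$$\sum I\le\sum_u(\Delta p_u)^2\le a\Delta^2.$$

Next put $k_u(v,z)=\zeta^{-1}\sum_{y\in O}p_{uy}\kappa(vz|uy)$. This is at most $k(vz|u)$ and at most $\Delta/\zeta$. Write $x^+=\max\{x,0\}$. Since $G\ge(P_1-P_3)(P_2-P_3)k_3$,

$$\begin{aligned}2\sum G&\ge\sum_u\sum_{v,z\in O}(p_{uv}-p_{vz})^+(p_{uz}-p_{vz})^+\,k_u(v,z)\\&\ge\sum_u\sum_{v,z\in O}\big(p_{uv}p_{uz}-p_{vz}(p_{uv}+p_{uz})\big)k_u(v,z).\end{aligned}$$

The subtracted terms total at most

$$\frac{2\Delta}\zeta\sum_{v\in O}(ap_v)(\Delta p_v)\le2a\Delta^3.$$

Put $s_u=\sum_{v\in O}p_{uv}\le\Delta p_u$. By Lemma 2.1 with $\rho=\zeta$, the other terms total at least

$$\frac\eta{3\zeta}\sum_us_u^3-2a\Delta^2.$$

Under the hypothesis of (5), the added inequalities give $\sum_{u\in N}s_u\ge\xi a\epsilon\Delta$. Since $|N|\le a/\xi$, convexity gives $\sum_us_u^3\ge\xi^5\epsilon^3a\Delta^3$. Therefore

$$T_{p,0}(p)\le a\Delta^3\Big(6-\frac{\eta\xi^5\epsilon^3}{3\zeta}\Big)=-a\Delta^3,$$

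which proves (5).

Let $f_p(p')=\sum_{v\in O_p}p'_v$, with $T_{p,0}(p')$ added when the hypothesis of (5) holds. In either case $f_p(p)\le\epsilon\Delta$ and $f_p(p^A)\ge|A\cap O_p|$. Lemma 2.2 with $\delta=\epsilon$ gives points over which the average of $|A\cap O_p|$ is at most $2\epsilon\Delta$.

Let $M$ consist of the elements that lie in $X-C-O_p$ for at least half of these points. Each set $X-C-O_p$ has at most $\Delta/\zeta$ elements, so $|M|\le2\Delta/\zeta$. Each element of $A-C-M$ lies in more than half of the sets $O_p$, so there are at most $4\epsilon\Delta=\gamma\Delta/4$ of them. ∎

### 2.5. *Construction of the Near-Stable Splits*

It remains to decide which elements of $M$ belong to $A$. For $D\subseteq X$ and $v,z\in X$, put

$$F_D(v,z)=\sum_{u\in D}\sum_{y\notin D}\omega(uv|yz).$$

From $|\omega|\le1$, from (3), and from (2), respectively, we have

$$|F_D(v,z)-F_{D'}(v,z)|\le n\,|D\triangle D'|, \tag{6}$$

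$$F_A(v,z)\ge-n\qquad\text{for }v\in A,\ z\in B, \tag{7}$$

$$F_A(v,z)+F_A(z,v)=-2\sum_{u\in A}\sum_{y\in B}\kappa(vz|uy). \tag{8}$$

By (7), an element $v\in A$ with $F_A(v,z)<-n$ is a witness that $z\in A$. Almost every element of $A$ has many witnesses with a large margin, even if the stability index of $A|B$ is zero.

LEMMA 2.7. *Let $L\subseteq A$ and $g\ge1$. For all but at most $48g/\eta$ elements $z\in L$, there are at least $g$ elements $v\in L$ with $F_A(v,z)\le-2gn$.*

*Proof.* Suppose that the set $E$ of exceptions has size $\ell>48g/\eta$. For $v,z\in E$ put

$$K(v,z)=\sum_{u\in E}\sum_{y\in B}\kappa(vz|uy)\le\ell n.$$

Apply Lemma 2.1 to the indicator function of $E$, taking each $y\in B$ in turn as the distinguished element. Since $|B|\ge n/2$ and $\ell\ge12$, this gives $\sum_{v,z}K(v,z)\ge\eta n\ell^3/12$.

Hence at least $\eta\ell^2/24$ ordered pairs have $K(v,z)\ge\eta n\ell/24\ge2gn$. By (8), at least $\eta\ell^2/48$ ordered pairs in $E$ have $F_A(v,z)\le-2gn$. Some $z\in E$ is the second member of at least $\eta\ell/48>g$ of them, a contradiction. ∎

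LEMMA 2.8. *Given $g\ge1$ and a set $D$ with $|A\triangle D|\le g$, we can compute in polynomial time a set $C'\subseteq A$ with $|A-C'|\le97g/\eta$.*

*Proof.* Let $C'$ contain those $z$ for which more than $g$ elements $v\in D$ have $F_D(v,z)\le-3gn$. If $z\in B$, then by (6) and (7) every such $v$ lies in $D-A$. So $C'\subseteq A$.

Now apply Lemma 2.7 to $L=A\cap D$, with $2g$ in place of $g$. By (6), all but $96g/\eta$ elements of $A\cap D$ lie in $C'$. At most $g$ elements of $A$ lie outside $D$. ∎

LEMMA 2.9. *Suppose that $\Delta>4/\gamma$. Given $C$ and $M$ as in Lemma 2.6, we can compute in polynomial time a constant number of sets, one of which, $C'$, satisfies $C'\subseteq A$ and $|A-C'|\le\Delta/2$.*

*Proof.* Put $g=\gamma\Delta>4$ and $m=|M|$, and note that $m/g$ is bounded by a constant. Let $x$ be the indicator vector of $A\cap M$, and let $A^*=C\cup(A\cap M)$. By (6), $|F_{A^*}-F_A|\le gn/4$.

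Regard $F_{A^*}$ as a vector indexed by $M\times M$. Expanding its definition gives

$$F_{A^*}=F_C+\sum_{u\in M}x_u\alpha_u+\sum_{u,y\in M}x_ux_y\alpha_{uy},$$

where

$$\alpha_u(v,z)=\sum_{y\notin C}\omega(uv|yz)-\sum_{c\in C}\omega(cv|uz),\qquad\alpha_{uy}(v,z)=-\omega(uv|yz).$$

These vectors are known, and their maximum norms sum to at most $2mn$. Lemma 2.3 gives a constant number of candidates, one of which, $\hat F$, has root mean square error at most $2\delta mn$. We process every candidate, but analyse only this one.

Call $(v,z)$ *bad* if $|\hat F(v,z)-F_{A^*}(v,z)|>gn/2$. There are at most $16\delta^2m^4/g^2$ bad pairs, which is at most $g^2/4$ for a suitable constant $\delta$. On all other pairs, $|\hat F-F_A|\le3gn/4$.

Draw an arc from $v$ to $z$ when $\hat F(v,z)\le-gn$. A pair with $v\in A$ and $z\in B$ is an arc only if it is bad, by (7). A pair with $F_A(v,z)\le-2gn$ is an arc unless it is bad. Let $d(z)$ be the number of arcs from $A\cap M$ to $z$.

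Set aside the elements that are the second member of more than $g/4$ bad pairs. There are at most $g$ of these. Set aside also the exceptions of Lemma 2.7 for $L=A\cap M$. Every remaining $z\in M$ has $d(z)\le g/4$ if $z\in B$, and $d(z)\ge3g/4$ if $z\in A$.

The vector $d$ is the combination, with coefficients $x_v$, of the $m$ rows of the adjacency matrix. A second application of Lemma 2.3 gives a constant number of candidates for it. One of them, $\hat d$, has error $g/4$ or more in at most $16\delta^2m^3/g^2$ coordinates, which is at most $g$ for a suitable constant $\delta$.

Put $D=C\cup\{z\in M:\hat d(z)>g/2\}$. Then

$$|A\triangle D|\le g/4+g+48g/\eta+g\le51g/\eta.$$

Lemma 2.8 now gives $C'\subseteq A$ with $|A-C'|\le4947g/\eta^2\le\Delta/2$. ∎

THEOREM 2.1. *For fixed $\eta$, a list containing every near-stable split of an $\eta$-complete weighting can be constructed in deterministic polynomial time.*

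*Proof.* For each $a$ with $2\le a\le n/2$, and each set $N$ produced by Lemma 2.5, we search from $C=\emptyset$ (Algorithm 1). If $\Delta=a-|C|\le4/\gamma$, we list all supersets of $C$ of size $a$. Otherwise we apply Lemmas 2.6 and 2.9, and continue from each output $C'$ with $0\le a-|C'|\le\Delta/2$. A branch is abandoned if its polytope is empty.

The bounds on the running time, on $|M|$, and on the number of outputs hold whether or not $C$ and $N$ are related to a near-stable split. Each search therefore has constant branching and depth at most $\log_2n$, and each of its leaves lists at most $n^{4/\gamma}$ sets. For any near-stable split, the lemmas provide a branch on which $C\subseteq A$ throughout, and this branch lists $A$. ∎

### 2.6. *A Continuous Tree Construction*

For incompatible splits $\sigma=A|B$ and $\tau=A'|B'$, let $\bar\omega(\sigma,\tau)$ be the average weight over the box of $\sigma$ with $U=A\cap A'$ and $Y=B\cap A'$. As in [6, Theorem 3.2], the definition of a separation weighting gives

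$$\bar\omega(\sigma,\tau)+\bar\omega(\tau,\sigma)\le0. \tag{9}$$

We could obtain a tree by keeping the listed splits that win all their comparisons within the list. To obtain continuity as well, we interpolate between lists computed at nearby grid points.

THEOREM 2.2. *Fix $\eta$. There is an index $\lambda_\omega(\sigma)$, defined for all $\eta$-complete weightings $\omega$ and all splits $\sigma$, with the following properties.*

(i) *The splits with positive index are compatible.*

(ii) *Every stable split $\sigma$ has $\lambda_\omega(\sigma)\ge\mu^s_\omega(\sigma)>0$.*

(iii) $|\lambda_\omega(\sigma)-\lambda_{\omega'}(\sigma)|\le O(n^5/\eta)\,\|\omega-\omega'\|_\infty$.

(iv) *For rational $\omega$, the splits with positive index, and their indices, can be computed exactly in deterministic polynomial time.*

*Hence the tree with edge lengths $\lambda_\omega$ depends continuously on $\omega$, can be constructed in polynomial time, and contains every stable split.*

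*Proof.* Put $h=\eta/(12n)$. For $t\in[0,1)$, let $\omega^t$ be the weighting with support

$$\kappa^t=h\max\{0,\lfloor\kappa/h-t\rfloor\}.$$

Then $\kappa-2h\le\kappa^t\le\kappa$. So $\omega^t$ is $\eta/2$-complete, and $\omega^t\ge\omega-1/n$. Let $\mathcal L_t$ be the list that Theorem 2.1 gives for $\omega^t$, and let $\pi(\sigma)$ be the measure of $\{t:\sigma\in\mathcal L_t\}$. Define

$$\lambda_\omega(\sigma)=\min\Big\{2\pi(\sigma)-1,\ \min_\tau\big(\bar\omega(\sigma,\tau)+2\pi(\sigma)-2\pi(\tau)\big)\Big\}, \tag{10}$$

where $\tau$ ranges over the splits incompatible with $\sigma$.

(i) By (9), the indices of two incompatible splits have sum at most zero.

(ii) A stable split of $\omega$ is near-stable for every $\omega^t$, so $\pi(\sigma)=1$. Every term in (10) is then at least $\mu^s_\omega(\sigma)$.

(iii) The set of $t$ with $\lfloor x-t\rfloor\ne\lfloor x'-t\rfloor$ has measure at most $|x-x'|$. So the rounded weightings of $\omega$ and $\omega'$ agree outside a set of measure $O(n^4\|\omega-\omega'\|_\infty/h)$. This bounds the change in $\pi$, and hence the change in (10).

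(iv) Each coordinate of $\kappa^t$ changes at most once as $t$ increases. There are thus $O(n^4)$ lists, each occurring on an interval with rational endpoints, and $\pi$ can be computed exactly. A split with $\pi(\sigma)=0$ has negative index. A split with $\pi(\tau)=0$ can be omitted from the inner minimum, since $\bar\omega\ge-1$. Only polynomially many splits remain. ∎

The criterion of stability cannot be relaxed to $\mu^s_\omega\ge0$. On four objects with supports $\frac12,\frac12,0$, two incompatible splits already have stability index zero.

## 3. STABLE SPLITS OF INCOMPLETE WEIGHTINGS

We now allow arbitrary masses. The reduction in [6] concerns one known split whose stability is hard to decide, so it does not obstruct methods that may return extra splits. We need instead a split that is known to be stable and is hard to find.

### 3.1. *Encoding an Optimum as a Stable Split*

Take $r\ge2$ Boolean variables. Let $X$ consist of the following Boolean functions: the constants $0$ and $1$, the $2r$ literals, and the conjunctions $m=\ell\wedge\ell'$ of two literals on different variables. We write $\bar\ell$ for the negation of $\ell$. For an assignment $\alpha$, let $A_\alpha$ be the set of functions that it makes true.

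Suppose that each conjunction $m=\ell\wedge\ell'$ has a positive integer weight $t_m$. Form a graph $\Gamma$ on $X$ by joining $m$ to $\ell$, $\ell'$, and $0$ with edges of weight $t_m$. Let $\Theta$ be the total edge weight, and let $c(D)$ be the weight of the edges leaving $D$. The graph has the following property.

(∗) If $0\notin D$, the three edges at $m$ contribute least to $c(D)$ when $m$ is placed in $D$ exactly if $\ell,\ell'\in D$. The other placement of $m$ costs at least one more.

LEMMA 3.1. *In polynomial time we can construct an integer support $\kappa$, with total polynomial in $r$ and $\Theta$, such that the following holds. If $\alpha$ is the unique assignment minimising $c(A_\alpha)$, then $A_\alpha|(X-A_\alpha)$ is stable.*

*Proof.* Put $W=n\Theta+1$. Let $\nu(z)=W$ for literals and $\nu(z)=1$ for conjunctions, and extend $\nu$ additively to sets. The support has two parts.

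*Light support.* For every edge $uv$ of $\Gamma$, of weight $t$, and every $z\ne0,1$, add $t\,\nu(z)$ to both $\kappa(uv|z0)$ and $\kappa(uv|z1)$. Quartets with a repeated element are omitted.

*Heavy support.* For every conjunction $m$, and both ways of writing $m=\ell\wedge\ell'$, add one more than the total light support to each of

$$1\,\ell\,|\,m\,0,\qquad 1\,\bar\ell\,|\,\ell'\,m,\qquad \bar\ell\,\bar\ell'\,|\,m\,0. \tag{11}$$

For each quartet $ab|cd$ in (11), no assignment has both $a\ne b$ and $c\ne d$. So no split $A_\alpha|(X-A_\alpha)$ resolves these four elements differently, and heavy support never counts against such a split.

Write $A=A_\alpha$ and $B=X-A$. A box of $A|B$ is given by the partitions $S\uplus(A-S)$ and $R\uplus(B-R)$, where $S$ and $R$ are non-empty, $1\notin S$, and $0\notin R$. If the box contains a quartet from (11), its total weight is positive. Assume that it contains none. We draw two consequences.

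(a) *No edge of $\Gamma$ joins $S$ to $R$.* Such an edge would join a literal $\ell\in S$ to a conjunction $m\in R$. Then $1\ell|m0$ would lie in the box.

(b) *If $u\in S$ and $z\in R$ are literals, then $\bar z\in S$ and $\bar u\in R$.* This is clear if $z=\bar u$. Otherwise consider $m=\bar u\wedge z\in B$. Excluding $1u|zm$ from the box forces $m\in R$. Excluding $u\bar z|m0$ then forces $\bar z\in S$. Excluding $1\bar z|\bar um$ then forces $\bar u\in R$.

We claim that the total weight of the box is

$$\nu(R)\big(c(A-S)-c(A)\big)+\nu(S)\big(c(A\cup R)-c(A)\big). \tag{12}$$

Consider one edge $uv$ and one element $z$, and count in units of $t\,\nu(z)$. If $z\in\{u,v\}$, there is no support, and by (a) there is no contribution to (12). Otherwise there are three cases.

- If $u,v\in A$, the contribution is $1$ when $z\in R$ and $S$ separates $u$ from $v$, and is zero otherwise.
- If $u,v\in B$, it is $1$ when $z\in S$ and $R$ separates $u$ from $v$, and is zero otherwise.
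- If $v\in A$ and $u\in B$, it is $-1$ when the box contains $vz|u0$ or $v1|uz$, and is zero otherwise. By (a), the first happens exactly when $u\in R$ and $z\in S$, and the second exactly when $v\in S$ and $z\in R$.

Each case agrees with (12).

Both differences in (12) are at least $-\Theta$. By (∗), the first is at least $1$ if $S$ contains no literal, and the second is at least $1$ if $R$ contains no literal. So (12) is positive if neither set contains a literal. It is at least $W-n\Theta>0$ if exactly one of them does.

Suppose that both contain literals. By (b), the literals of $R$ are exactly the negations of those of $S$. Thus $A'=(A-S)\cup R$ has the same literals as $A_{\alpha'}$ for some $\alpha'\ne\alpha$. By (∗) and the uniqueness of $\alpha$,

$$c(A')\ge c(A_{\alpha'})\ge c(A)+1.$$

By (a), the two differences in (12) sum to $c(A')-c(A)$. Since $S$ and $R$ contain equally many literals, (12) is again at least $W-n\Theta>0$. ∎

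### 3.2. *Removing the Weights*

A **partial quartet set** $Q$ has at most one quartet on any four elements. We take its support to be the indicator function of $Q$, so that a missing entry counts neither for nor against a split.

LEMMA 3.2. *Let $\kappa$ be an integer support on $X$ with total $\Lambda\ge1$, and put $N=16\Lambda$. In time polynomial in $n$ and $\Lambda$ we can construct a partial quartet set on $X\times\mathbb Z_N$ for which $(A\times\mathbb Z_N)|(B\times\mathbb Z_N)$ is stable whenever $A|B$ is stable for $\kappa$.*

*Proof.* For each four element subset of $X$, assign to its three quartets disjoint subsets of $\mathbb Z_N$, with sizes equal to their supports. Put $(a,i)(a',i')|(b,j)(b',j')$ in $Q$ when $i+i'+j+j'$ is in the set assigned to $aa'|bb'$. Also put in $Q$ all quartets $(a,i)(a,i')|(b,j)(b,j')$ with $a\ne b$.

Describe a box of the enlarged split by signs $s(x,i)=\pm1$ that are non-constant on each side. Let $e_x\le N/2$ be the number of copies of $x$ with the minority sign, and put $E=\sum_{a\in A,b\in B}e_ae_b$. Quartets of the second kind contribute

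$$\sum_{a\in A,\,b\in B}e_a(N-e_a)\,e_b(N-e_b)\ge N^2E/4.$$

Sets containing copies of exactly three elements have mass zero. The copies of a quartet $aa'|bb'$ of $A|B$ contribute

$$\frac14\sum_{i,i',j,j'}\varphi(i+i'+j+j')\big(1-s(a,i)s(a',i')\big)\big(1-s(b,j)s(b',j')\big).$$

Here $\varphi:\mathbb Z_N\to\{0,\pm1\}$ has sum $\omega(aa'|bb')$, and $\sum|\varphi|$ is the mass $\beta$ of $\{a,a',b,b'\}$.

Write $\varphi$ as its mean plus a remainder $\psi$, so that $\sum|\psi|\le2\beta$. Since $\psi$ sums to zero over any one index, only the product of all four signs contributes to the sum with $\psi$. For the same reason, we may subtract from each sign the majority sign of its element. The contribution of $\psi$ therefore has absolute value at most

$$\tfrac14\cdot16\cdot e_ae_{a'}e_b\cdot2\beta\le4NE\beta.$$

Over all quartets this amounts to at most $4NE\Lambda=N^2E/4$, which the quartets of the second kind offset.

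It remains to consider the means. Choose one copy of each element of $X$ independently and uniformly. The means contribute $N^3$ times the expected total weight of the box of $A|B$ defined by the chosen signs, counted as zero if the signs are constant on a side. Since $|A|,|B|\ge2$, some choice is non-constant on both sides. As $A|B$ is stable, the expectation is positive. ∎

THEOREM 3.1. *Consider the problem of producing a list of splits that includes every stable split of the input.*

(i) *If it can be solved in polynomial time for integer separation weightings, then* P = NP.

(ii) *If it can be solved in polynomial time for partial quartet sets, then* NP = RP.

*The same conclusions hold for producing a tree that contains every stable split.*

*Proof.* The edges at $m=\ell\wedge\ell'$ contribute $t_m$ to $c(A_\alpha)$, unless both literals are false, in which case they contribute nothing. For each pair of variables, exactly one conjunction has both literals false. Hence any function $f(\alpha)=\sum_{i<j}f_{ij}(\alpha_i,\alpha_j)$ with non-negative integer tables equals a constant minus $c(A_\alpha)$. It suffices to take each $t_m$ to be one more than the appropriate table entry.

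We reduce from MAX CUT on a graph with $r$ vertices. Let $\mathrm{cut}(\alpha)$ be the size of the cut given by $\alpha\in\{0,1\}^r$.

For (i), take

$$f(\alpha)=2^r\,\mathrm{cut}(\alpha)+\sum_i2^{i-1}\alpha_i.$$

This function has a unique maximiser $\alpha$, which is a maximum cut. By Lemma 3.1, the list contains $A_\alpha|(X-A_\alpha)$. We find a maximum cut by evaluating every listed split that comes from an assignment.

For (ii), take

$$f(\alpha)=(2r^2+1)\,\mathrm{cut}(\alpha)+\sum_i\rho_i\alpha_i,$$

with the $\rho_i$ independent and uniform in $\{1,\dots,2r\}$. Every maximiser is a maximum cut. By the isolation lemma [16], under such weights any non-empty family of subsets of an $r$ element set has a unique heaviest member with probability at least $1/2$. So the maximiser is unique with at least this probability. All weights are now polynomially bounded, and Lemmas 3.1 and 3.2 give a partial quartet set of polynomial size. Any cut read from the list can be checked, so MAX CUT is in RP. ∎

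## 4. DISCUSSION

For complete quartet data, stable splits are not the end of the series of continuous, polynomial time refinements of the Buneman tree. A further construction lies beyond them, and it corrects every pattern of errors that leaves a split with a majority in each of its boxes. For general separation weightings, on the other hand, every refinement of the stable splits is intractable unless P = NP.

The algorithm establishes a complexity bound and is not practical as it stands. Its exponent is very large, and we have not tried to reduce it. Some strong dependence on $\eta$ is unavoidable. Adding support $n^{-4}$ to every quartet in Theorem 3.1(ii) preserves stability, so no algorithm is polynomial in both $n$ and $1/\eta$ unless NP = RP. Note also that the additional splits and the edge lengths in Theorem 2.2 may depend on how $X$ is ordered.

Two questions remain. The first is whether there is a fast combinatorial algorithm for complete data, preferably one independent of the ordering. The second concerns the weighting $\beta_\delta$ that [6] derives from a dissimilarity. Theorem 2.2 applies to it when its masses are within a constant ratio of one another. It also applies after positive masses are normalised to one, though this changes which splits are stable. Neither of our theorems decides whether the stable splits of an arbitrary dissimilarity can be captured in polynomial time.

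## APPENDIX: ALGORITHMS

ALGORITHM 1 (*List containing the near-stable splits of $\omega$*).

1. For $a=2,\dots,\lfloor n/2\rfloor$ and each set $N$ from Lemma 2.5, call Search$(\emptyset)$.
2. Output all recorded splits.

Search$(C)$:

1. Put $\Delta=a-|C|$.
2. If $\Delta\le4/\gamma$, record $D|(X-D)$ for every $D\supseteq C$ with $|D|=a$, and return.
3. Compute $M$ using Lemma 2.6. Return if the polytope or $M$ is empty.
4. For each set $C'$ from Lemma 2.9 with $0\le a-|C'|\le\Delta/2$, call Search$(C')$.

ALGORITHM 2 (*Tree containing the stable splits of $\omega$*).

1. Divide $[0,1)$ into the intervals on which $\kappa^t$ is constant.
2. For each interval, run Algorithm 1 on $\omega^t$ with parameter $\eta/2$.
3. Compute $\pi(\sigma)$ for every listed split.
4. Evaluate (10), with $\sigma$ and $\tau$ restricted to listed splits.
5. Output the tree of splits with $\lambda_\omega(\sigma)>0$, using these indices as edge lengths.

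## REFERENCES

1. I. Anagnostides, G. Farina, T. Sandholm, and B. H. Zhang, A polynomial-time algorithm for variational inequalities under the Minty condition, arXiv:2504.03432.
2. D. Arvanitakis, V. Chatziafratis, Y. Luo, and K. Makarychev, Optimal phylogenetic reconstruction from sampled quartets, arXiv:2604.17461.
3. V. Berry, D. Bryant, T. Jiang, P. Kearney, M. Li, T. Wareham, and H. Zhang, A practical algorithm for recovering the best supported edges of an evolutionary tree, *in* "Proc. 11th ACM–SIAM Symposium on Discrete Algorithms," pp. 287–296, 2000.
4. V. Berry, T. Jiang, P. Kearney, M. Li, and T. Wareham, Quartet cleaning: Improved algorithms and simulations, *Lecture Notes Comput. Sci.* **1643** (1999), 313–324.
5. D. G. Brown and J. Truszkowski, Fast error-tolerant quartet phylogeny algorithms, arXiv:1010.1866.
6. D. Bryant and V. Berry, A structured family of clustering and tree construction methods, *Adv. Appl. Math.* **27** (2001), 705–732.
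7. P. Buneman, The recovery of trees from measures of dissimilarity, *in* "Mathematics in the Archaeological and Historical Sciences," pp. 387–395, Edinburgh Univ. Press, Edinburgh, 1971.
8. A. Frieze and R. Kannan, Quick approximation to matrices and applications, *Combinatorica* **19** (1999), 175–220.
9. T. Jiang, P. Kearney, and M. Li, A polynomial time approximation scheme for inferring evolutionary trees from quartet topologies and its application, *SIAM J. Comput.* **30** (2001), 1942–1961.
10. M. Karpinski and W. Schudy, Linear time approximation schemes for the Gale–Berlekamp game and related minimization problems, *in* "Proc. 41st ACM Symposium on Theory of Computing," pp. 313–322, 2009.
11. M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan, The polynomial solvability of convex quadratic programming, *USSR Comput. Math. Math. Phys.* **20** (1980), 223–228.
12. D. Kuroda, M. Dreveton, M. Grossglauser, and P. Thiran, Hierarchical clustering can jointly satisfy richness, consistency, and scale invariance, arXiv:2609.11173.
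13. C.-C. Lin, A logarithm-free subexponential algorithm for minimum quartet inconsistency, arXiv:2611.01569.
14. K. Makarychev, Y. Makarychev, and A. Vijayaraghavan, Bilu–Linial stable instances of max cut and minimum multiway cut, *in* "Proc. 25th ACM–SIAM Symposium on Discrete Algorithms," pp. 890–906, 2014.
15. V. Moulton and M. Steel, Retractions of finite distance functions onto tree metrics, *Discrete Appl. Math.* **91** (1999), 215–233.
16. K. Mulmuley, U. V. Vazirani, and V. V. Vazirani, Matching is as easy as matrix inversion, *Combinatorica* **7** (1987), 105–113.
17. S. Shalev-Shwartz, Online learning and online convex optimization, *Found. Trends Mach. Learn.* **4** (2012), 107–194.
18. H. D. Sherali and W. P. Adams, A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems, *SIAM J. Discrete Math.* **3** (1990), 411–430.
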